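\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{(\alph{enumi})}
\renewcommand{\P}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{F_k(n,rn)}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Short XOR-Clauses and the $k$-CNF-XOR Phase-Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dudek, Meel, and Vardi showed that a random formula with $n$ variables, $rn$ $k$-clauses, and $sn$ XOR-clauses becomes unsatisfiable when $s$ passes the free-entropy density $\phi_k(r)$ of $k$-CNF. Their theorem needs XOR-clauses of average width $n/2$ and a small density $r$ outside a countable set. For every $k\ge2$ and every $r$ below the $k$-CNF satisfiability threshold, we determine how short the XOR-clauses may be. If they have width $\ell(n)\le n/2$, the phase-transition is at $\phi_k(r)$ if and only if $\ell(n)\to\infty$, however slowly. If they contain each variable with probability $p(n)\le1/2$, it is at $\phi_k(r)$ if and only if $np-\ln n\to\infty$. For large constant width $\ell$, satisfiability is lost at distance $e^{-\Theta(\ell)}$ below $\phi_k(r)$. This distance is $\Theta(e^{-\ell\phi_k(r)})$ if $\phi_k(r)\ge0.51$, or if $r\le\gamma2^k\ln2$ with $\gamma<1$ and $k$ large in terms of $\gamma$. We also show that their conjectured linear trade-off between $r$ and $s$ fails for every $k\ge2$.
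\end{abstract}

\section{Introduction}

Random constraint-satisfaction problems are a standard test bed for SAT solvers, and their hardest instances tend to lie where the probability of satisfiability falls from near 1 to near 0. For random $k$-CNF formulas this phase-transition occurs at a limiting clause density $r_k$. This was proved first for $k=2$~\cite{CR92,Go96}, then for large $k$~\cite{DSS}, and recently for every $k$ by Carenini~\cite{Ca2}, with a second proof by OpenAI~\cite{OA1,Ga}. Panchenko~\cite{Pa} and Achlioptas and Vorobyev~\cite{AV} have since identified $r_k$. The threshold for XOR-clauses of fixed width $\ell\ge3$ is also known~\cite{PS}.

Hashing-based counting algorithms produce formulas with both kinds of clauses. Dudek, Meel, and Vardi~\cite{DMV16} began the study of random formulas of this type. They proved that the critical density of XOR-clauses is $\phi_k(r)$, the exponential growth rate of the number of solutions of the $k$-CNF part, for all but countably many $r$ below a constant $\alpha_k$. The recent concentration bounds~\cite{OA1,Ga} imply $\alpha_k=r_k$. The function $\phi_k$ has been computed, with no exceptional densities, for $k=2$~\cite{A+21}, below the Gibbs uniqueness threshold~\cite{C+25}, and for large $k$ below the condensation threshold~\cite{HLY}. These advances concern the $k$-CNF part. The theorem of~\cite{DMV16} still relies on the pairwise independence supplied by XOR-clauses of average width $n/2$, and that paper leaves fixed-width XOR-clauses open.

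Long XOR-clauses are costly for solvers, and much work has gone into shortening them~\cite{GHSS,ZCSE,AT,MA}. For arbitrary solution sets, Zhao et al.~\cite{ZCSE} showed that logarithmic average width is necessary and sufficient for their counting guarantee. The logarithm is needed even to preserve satisfiability. If a formula fixes half of its variables, then among linearly many random XOR-clauses of width $\frac12\log_2n$, some clause almost surely lies in the fixed half and has the wrong parity.

We show that this logarithmic barrier is absent for random $k$-CNF formulas. For every $k\ge2$ and $0\le r<r_k$:
\begin{itemize}
\item[1.] We prove (in Section~\ref{sec:main}) that XOR-clauses of width $\ell(n)\le n/2$ give a phase-transition at $\phi_k(r)$ exactly when $\ell(n)\to\infty$. We find the corresponding condition for variable-width XOR-clauses. No density $r$ is exceptional.
\item[2.] We prove (in Section~\ref{sec:main}) that a large constant width $\ell$ lowers the transition region by $e^{-\Theta(\ell)}$. We determine this shift up to a factor independent of $\ell$ when $\phi_k(r)\ge0.51$, and on all but a vanishing fraction of $[0,r_k)$ as $k\to\infty$.
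\item[3.] We show (in Section~\ref{sec:shape}) that the Linear Phase-Transition Conjecture of~\cite{DMV16} is false.
\end{itemize}

\section{Notation and Preliminaries}

Assignments are vectors in $\mathbb F_2^n$, and $\#F$ is the number of solutions of a formula $F$. A sequence of events holds \emph{with high probability} (w.h.p.) if its probability tends to 1 as $n\to\infty$. Parameters are independent of $n$ unless stated otherwise.

A random $k$-clause has $k$ distinct uniformly chosen variables and uniform signs. The formula $\F$ consists of $\ceil{rn}$ independent random $k$-clauses. It is satisfiable w.h.p.\ for $r<r_k$ and unsatisfiable w.h.p.\ for $r>r_k$.

An XOR-clause is an equation $a\cdot x=b$ over $\mathbb F_2$, and its \emph{width} is the Hamming weight $|a|$. In a random XOR-clause, $b$ is always uniform and independent of $a$. We add $\ceil{sn}$ independent random XOR-clauses to $\F$ in two ways.
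\begin{itemize}
\item In $\psi_{k,\ell}(n,rn,sn)$, each $a$ is uniform among the vectors of weight $\ell$.
\item In $\psi_k^p(n,rn,sn)$, each coordinate of $a$ is 1 independently with probability $p$. This model is from~\cite{DMV17}, and $p=1/2$ is the model of~\cite{DMV16}.
\end{itemize}
An \emph{$\ell$-wide system} is a conjunction of independent random XOR-clauses with prescribed widths in $[\ell,3n/4]$, each $a$ being uniform given its weight. The widths may differ and may depend on $n$, so w.h.p.\ statements about all such systems hold uniformly in the widths. If $Q$ consists of $m$ random XOR-clauses of any of these kinds, independent of $F$, then
\begin{equation}\label{eq:first}
\E[\#(F\land Q)\mid F]=2^{-m}\,\#F.
\end{equation}

Constraints \emph{kill} a nonempty set $T\subseteq\mathbb F_2^n$ if no element of $T$ satisfies all of them. A variable is \emph{frozen} in $T$ if it is constant on $T$. A $k$-clause kills $T$ exactly when all its literals are frozen to false. So if $T$ has $f$ frozen variables, then
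\begin{equation}\label{eq:kill}
\P(\text{a random $k$-clause kills }T)=2^{-k}\tbinom fk\big/\tbinom nk.
\end{equation}

Put $R(z)=1-2|z|/n$. The \emph{overlap} of $x$ and $y$ is $R(x+y)$. A nonempty set $S$ is \emph{$(q,\delta)$-spread} if at most $2^{-\delta n}|S|^2$ pairs $(x,y)\in S^2$ have $|R(x+y)|>q$.

Entropy is measured in bits, and $h$ is the binary entropy function. A random sign with mean $\mu$ has entropy $\Psi(\mu^2)$, where
\[
\Psi(u)=h\Big(\frac{1-\sqrt u}2\Big)=1-\frac1{\ln2}\sum_{j\ge1}\frac{u^j}{2j(2j-1)}.
\]
On $[0,1]$ the function $\Psi$ is decreasing and concave, with $\Psi(1)=0$ and $\Psi(u)\le1-u/2$.

\section{Establishing the Phase-Transition for Short XOR-Clauses}\label{sec:main}

We say that a model \emph{has its phase-transition at $\varphi$} if it is satisfiable w.h.p.\ for every $s\in[0,\varphi)$ and unsatisfiable w.h.p.\ for every $s>\varphi$.

\begin{theorem}\label{thm:main}
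Let $k\ge2$ and $0\le r<r_k$. Then $\frac1n\log_2\#\F$ converges in probability to a constant $\phi_k(r)\in(0,1]$. Moreover:
\begin{enumerate}
\item For $1\le\ell=\ell(n)\le n/2$, the model $\psi_{k,\ell}(n,rn,sn)$ has its phase-transition at $\phi_k(r)$ if and only if $\ell(n)\to\infty$.
\item For $0<p=p(n)\le1/2$, the model $\psi_k^p(n,rn,sn)$ has its phase-transition at $\phi_k(r)$ if and only if $np-\ln n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:phi} gives the limit. Lemmas~\ref{lem:lower} and~\ref{lem:variable} give satisfiability below $\phi_k(r)$ in (a) and (b) respectively. Lemma~\ref{lem:upper} gives unsatisfiability above $\phi_k(r)$, and Lemma~\ref{lem:necessary} shows that both conditions are necessary.
\end{proof}

The case $p=1/2$ contains Theorem 1 of~\cite{DMV16} and removes its exceptional set. For $r>r_k$ the $k$-clauses alone are unsatisfiable w.h.p. The next theorem measures what is lost when the width stays bounded.

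\begin{theorem}\label{thm:constant}
Let $k\ge2$, $0\le r<r_k$, and $\varphi=\phi_k(r)$. There are $c>0$ and $\ell_0$, depending on $k$ and $r$, such that for all fixed $\ell\ge\ell_0$ and $s\ge0$:
\begin{enumerate}
\item If $s\le\varphi-e^{-c\ell}$, then w.h.p.\ $\psi_{k,\ell}(n,rn,sn)$ is satisfiable.
\item If $s>\varphi-e^{-kr}e^{-\ell\varphi}$, then w.h.p.\ $\psi_{k,\ell}(n,rn,sn)$ is unsatisfiable.
\item Suppose that $\varphi\ge0.51$, or that $r\le\gamma2^k\ln2$ with $\gamma<1$ and $k\ge k_0(\gamma)$ (defined in Lemma~\ref{lem:spread}). If $s\le\varphi-2e^{-\ell\varphi}$, then w.h.p.\ $\psi_{k,\ell}(n,rn,sn)$ is satisfiable.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (a) and (c) are cases of Lemma~\ref{lem:lower}, and part (b) is in Lemma~\ref{lem:upper}.
\end{proof}

Theorem~\ref{thm:constant} bounds the region in which satisfiability is lost. It does not assert that this region is a single point for fixed $\ell$.

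\subsection{A Proof that No Density is Exceptional}

We begin with what follows from earlier work.

\begin{lemma}\label{lem:known}
Let $k\ge2$. For all but countably many $r\in(0,r_k)$, $\frac1n\log_2\#\F$ converges in probability to a constant $\phi_k(r)$.
\end{lemma}
\begin{proof}
Let $\alpha_k$ be the supremum of those $r$ for which $\P(\F\text{ is unsatisfiable})=O((\log n)^{-1-\delta})$ for some $\delta>0$. Abbe and Montanari~\cite{AM} prove the claim on $(0,\alpha_k)$ and show that $\alpha_k\ge1$; see also \cite[Lemma 3]{DMV16}. This settles $k=2$, as $r_2=1$.

For $k\ge3$, draw literals with replacement and let $H_n$ be the length of the longest satisfiable prefix of the clause sequence, capped at $2^{k+1}n$. Then $H_n/n\to r_k$ in probability and $\mathsf{Var}(H_n)=O(n^{1+2/k})$ \cite{OA1}, \cite[Section 3.1 and Proposition 3.5]{Ga}. By Chebyshev's inequality, the probability of unsatisfiability at any $r<r_k$ is $O(n^{2/k-1})$. Conditioning on no clause repeating a variable changes this bound by a constant factor. Hence $\alpha_k=r_k$.
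\end{proof}

To remove the exceptions we use the interpolation of Bayati, Gamarnik, and Tetali~\cite{BGT}, applied to two blocks of different densities in the presence of long XOR-clauses.

\begin{lemma}\label{lem:phi}
Let $k\ge2$. The limit $\phi_k(r)$ exists for every $r\in[0,r_k)$. It satisfies $e^{-kr}\le\phi_k(r)\le1$, and $\phi_k(r)-\phi_k(r')=O(r'-r)$ as $r'\downarrow r$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the dense set of densities given by Lemma~\ref{lem:known}, and put $u(r)=r^{-1/(k-1)}$. Take $d_1,d_2\in\mathcal G$ and $\lambda\in(0,1)$, and define $d$ by $u(d)=\lambda u(d_1)+(1-\lambda)u(d_2)$. We claim that
\begin{equation}\label{eq:concave}
\phi_k(r)\ge\lambda\phi_k(d_1)+(1-\lambda)\phi_k(d_2)\qquad\text{for all }r\in\mathcal G\text{ with }r<d.
\end{equation}

Fix $s\ge0$ below the right side and $c\in(0,1)$ with $r<c^2d$. Split the variables into blocks of sizes $n_1=\lfloor\lambda n\rfloor$ and $n_2=n-n_1$. For $t\in[0,1]$, let $G_t$ consist of $\ceil{sn}$ XOR-clauses with $p=1/2$ on all variables, $\mathrm{Poisson}(tc^2dn)$ random $k$-clauses on all variables, and $\mathrm{Poisson}((1-t)cd_jn_j)$ random $k$-clauses inside block $j$, for $j=1,2$. Let $P(t)$ be the probability that $G_t$ is satisfiable.

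In $G_0$, block $j$ w.h.p.\ has fewer than $d_jn_j$ clauses. So for some $\epsilon>0$, the $k$-clauses w.h.p.\ have at least $2^{(s+\epsilon)n}$ solutions. Distinct assignments satisfy the XOR-clauses pairwise independently, and Chebyshev's inequality gives $P(0)\to1$, as in \cite[Lemma 7]{DMV16}.

When $G_t$ is satisfiable, let $f_j$ count its frozen variables in block $j$, and let $f=f_1+f_2$. Differentiating in the Poisson means and using~\eqref{eq:kill} gives $P'(t)=2^{-k}c\,\E[\mathbf 1_{G_t\text{ satisfiable}}\,\Delta]$, where
\[
\Delta=\sum_jd_jn_j\frac{\binom{f_j}k}{\binom{n_j}k}-cdn\frac{\binom fk}{\binom nk}
\ \ge\ \sum_jd_jn_j^{1-k}y_j^k-cdn^{1-k}f^k,\qquad y_j=(f_j-k)_+.
\]
By H\"older's inequality,
\[
(y_1+y_2)^k\le\Big(\sum_jd_jn_j^{1-k}y_j^k\Big)\Big(\sum_jn_ju(d_j)\Big)^{k-1},
\]
and the last factor is $(1+o(1))n^{k-1}/d$. Since $c<1$,
\[
\Delta\ge dn^{1-k}\big((1-o(1))(f-2k)_+^k-cf^k\big)\ge-O(n^{1-k}).
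\]
Hence $P(1)\to1$. W.h.p.\ $G_1$ has at least $\ceil{rn}$ $k$-clauses, so~\eqref{eq:first} forces $\phi_k(r)\ge s$. This proves~\eqref{eq:concave}.

The function $\phi_k$ is nonincreasing on $\mathcal G$. For $r\in(0,r_k)$, let $\bar\phi(r)$ be its left limit along $\mathcal G$. Taking limits from the left in~\eqref{eq:concave} shows that $\bar\phi$ is a concave function of $u(r)$. It is therefore locally Lipschitz on $(0,r_k)$, and by monotonicity it equals $\phi_k$ on $\mathcal G$. Since adding clauses only removes solutions, placing any $r$ between two nearby points of $\mathcal G$ gives convergence to $\bar\phi(r)$.

Finally, w.h.p.\ the formula is satisfiable and $(e^{-kr}+o(1))n$ variables occur in no clause. Thus $\phi_k(r)\ge e^{-kr}$. As $\phi_k(0)=1$, this also gives the Lipschitz bound at $r=0$.
\end{proof}

\subsection{A Proof of the Lower Bound}

The proof has two stages. We first find a solution of a slightly denser $k$-CNF formula that violates a fraction of the XOR-clauses exponentially small in $\ell$ (Lemma~\ref{lem:near}). We then show that giving up the extra $k$-clauses pays for all the violations (Lemma~\ref{lem:repair}). The second stage is what overcomes the logarithmic barrier. Both stages use the following substitute for pairwise independence.

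\begin{lemma}\label{lem:char}
For every $\ell\ge1$ there is $C_\ell$ such that the following holds for large $n$. If $a$ is uniform of weight $w\in[\ell,3n/4]$ and $z\in\mathbb F_2^n$, then
$|\E(-1)^{a\cdot z}|\le(|R(z)|+C_\ell n^{-1/2})^\ell$.
\end{lemma}
\begin{proof}
Choose $\ell$ disjoint uniformly random blocks of $\lfloor n/(4\ell)\rfloor$ coordinates. Pick one random coordinate in each block and $w-\ell$ distinct random coordinates outside the blocks. By symmetry, the result is a uniform $w$-set. Let $R_j$ be the mean of $(-1)^{z_v}$ over block $j$. Averaging first over the picks inside the blocks, and then using H\"older's inequality, gives
\[
|\E(-1)^{a\cdot z}|\le\E\prod_j|R_j|\le\E|R_1|^\ell.
\]
Hoeffding's inequality for sampling without replacement gives $\|R_1-R(z)\|_\ell=O(n^{-1/2})$. The triangle inequality in $L^\ell$ finishes the proof.
\end{proof}

Next we bound the overlaps between solutions. Part (a) below is a form of the known small-set estimates on the cube (compare~\cite{KS}); we include a short proof.

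\begin{lemma}\label{lem:spread}
Let $k\ge2$, $0\le r<r_k$, and $0<q<1$. In each of the following cases there is $\delta>0$ such that w.h.p.\ the solution set $S$ of $\F$ is $(q,\delta)$-spread:
\begin{enumerate}
\item $\Psi(q)<\phi_k(r)$;
\item $q=1/3$ and $r\le\gamma2^k\ln2$, where $\gamma<1$ and $k$ is at least a suitable constant $k_0(\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $\delta>0$ with $2\sqrt\delta<q$ and $\Psi(q-2\sqrt\delta)<\phi_k(r)-2\delta$. W.h.p.\ $\omega=\frac1n\log_2|S|\ge\phi_k(r)-\delta$. Suppose that such an $S$ is not $(q,\delta)$-spread. For large $n$ and one choice of sign, at least $2^{-2\delta n}|S|^2$ pairs have $\pm R(x+y)>q$. Let $(X,Y)$ be uniform on these pairs.

Pick a uniform coordinate $v$, and condition on $v$, $X_{<v}$, and $Y_{<v}$. Let $\mu,\mu'$ be the conditional means of $(-1)^{X_v},(-1)^{Y_v}$, and let $I$ be their mutual information under the conditional law. By the chain rule,
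\[
\E\Psi(\mu^2)+\E\Psi(\mu'^2)-\E I=\tfrac1nH(X,Y)\ge2\omega-2\delta.
\]
Each of the first two terms is at most $\omega$, because $X,Y\in S$. Hence $\E I\le2\delta$. By concavity, $u=\frac12\E(\mu^2+\mu'^2)$ satisfies $\Psi(u)\ge\omega-\delta$. Pinsker's inequality gives
\[
q<|\E R(X+Y)|\le\E|\mu\mu'|+\E\sqrt{2I}\le u+2\sqrt\delta.
\]
Therefore $\Psi(q-2\sqrt\delta)\ge\phi_k(r)-2\delta$, a contradiction.

(b) Write $r=\rho2^k\ln2$. Each further clause multiplies the expected number of solutions by $1-2^{-k}$, and solutions exist w.h.p.\ at every density below $r_k$. Since $r_k\ge2^k\ln2-O(k)$~\cite{AP}, Markov's inequality gives
\[
\phi_k(r)\ge-(r_k-r)\log_2(1-2^{-k})\ge1-\rho-O(k2^{-k}).
\]
A pair with overlap $R$ satisfies a random clause with probability at most $1-2^{1-k}+2^{-k}(\frac{1+R}2)^k$. So the expected number of pairs of solutions with overlap $R$ is at most $2^{(2-2\rho+B(R))n}$, where
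\[
B(R)=h\big(\tfrac{1-R}2\big)-1+\gamma\big(\tfrac{1+R}2\big)^k.
\]
Choose $R_0\in(1/3,1)$ with $h(\frac{1-R_0}2)\le\frac{1-\gamma}2$. For $R\ge R_0$ we have $B(R)\le-\frac{1-\gamma}2$. For all other $R$ with $|R|>1/3$ we have $B(R)\le h(1/3)-1+(\frac{1+R_0}2)^k$. For large $k$, both bounds are below a negative constant that depends only on $\gamma$. Summing over the at most $n+1$ overlaps and applying Markov's inequality proves the claim.
\end{proof}

The first stage adds the XOR-clauses one at a time, and changes the parity when necessary to keep many assignments. The estimate of $G$ in the proof is of the type used by Calkin~\cite{Cal} for sparse random matrices.

\begin{lemma}\label{lem:near}
Let $q,\delta,s_0\in(0,1)$, let $\ell$ be sufficiently large in terms of these, and let $s\in[s_0,1]$. Suppose that $S$ is $(q,\delta)$-spread and
\[
\tfrac1n\log_2|S|\ge s+\tfrac32e^{-s\ell}+23q^\ell.
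\]
Let $Q$ be an $\ell$-wide system of $m=\ceil{sn}$ clauses. Then w.h.p., uniformly in $S$, some element of $S$ violates at most $13q^\ell n$ clauses of $Q$.
\end{lemma}
\begin{proof}
Call a pair \emph{close} if its overlap $R$ has $|R|>q$. We first show that
\begin{equation}\label{eq:gamma}
\Gamma:=|S|^{-2}\sum_{\text{close }(x,y)\in S^2}\big(1+|R(x+y)|^\ell\big)^m\le2^{-23q^\ell n+o(n)}.
\end{equation}
Close pairs with $|R|\le1-2\ell^{-1/2}$ contribute at most $2^{-\delta n}\exp(ne^{-2\sqrt\ell})$, which is small enough for large $\ell$. For each $x$, at most $2(e/u)^{un}$ points $y$ have $|R(x+y)|=1-2u$. The remaining pairs therefore contribute at most
\[
4(n+1)\frac{2^{sn}}{|S|}\exp\Big(n\max_{0\le u\le\ell^{-1/2}}G(u)\Big),\qquad G(u)=u\ln\frac eu+s\ln\frac{1+e^{-2\ell u}}2.
\]
For $y\ge0$, the quantity $\ln\frac{1+e^{-2y}}2$ is at most $-y+y^2/2$ and at most $-\frac12\min(y,1)$. For $u\le\ell^{-3}$, the first bound gives
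\[
G(u)\le u\ln(e/u)-u(s\ell-1/\ell)\le e^{1/\ell-s\ell}.
\]
For $\ell^{-3}\le u\le\ell^{-1/2}$, the second gives $G(u)\le u(1+3\ln\ell-s\sqrt\ell/2)\le0$. Since $e^{1/\ell}\le\frac32\ln2$ for large $\ell$, we obtain~\eqref{eq:gamma}.

Now put $S_0=S$ and reveal the clauses $a_t\cdot x=b_t$ in order. Let $\beta_t$ be the mean of $(-1)^{a_t\cdot x}$ over $S_{t-1}$. If $|\beta_t|\le1/2$, let $S_t=\{x\in S_{t-1}:a_t\cdot x=b_t\}$. Otherwise call step $t$ \emph{bad}, and let $S_t$ be the larger of the two parts into which $a_t\cdot x$ splits $S_{t-1}$. Every $S_t$ is nonempty, and the elements of $S_m$ violate only clauses from bad steps.

Let $J_t$ count the bad steps up to time $t$, let $N_t$ count the close pairs in $S_t^2$, and set
\[
M_t=2^{-J_t}4^t\frac{N_t}{|S|^2},\qquad W_t=2^{J_t}4^{-t}\frac{|S|^2}{|S_t|^2}.
\]
A pair survives step $t$ only if $a_t\cdot(x+y)=0$. In that case, either the step is good and the pair survives with probability $1/2$, or the step is bad and $2^{-J_t}$ is halved. The expected contribution of the pair to $M_t$ is thus multiplied by at most $1+\E(-1)^{a_t\cdot(x+y)}$. By Lemma~\ref{lem:char}, $\E M_t\le2^{o(n)}\Gamma$ for all $t\le m$.

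Let $\sigma$ be the first $t$ with $M_tW_t=N_t/|S_t|^2>q^\ell$. On the event $t\le\sigma$, Lemma~\ref{lem:char} gives
\[
\E[\beta_t^2\mid\text{past}]=|S_{t-1}|^{-2}\sum_{x,y\in S_{t-1}}\E_{a_t}(-1)^{a_t\cdot(x+y)}\le2q^\ell+o(1)\le3q^\ell.
\]
At a bad step, $W_t/W_{t-1}=2(1+|\beta_t|)^{-2}<1$. At a good step, the mean of this ratio over $b_t$ is $(1+\beta_t^2)/(1-\beta_t^2)^2\le1+5\beta_t^2$. Hence $\E W_{\min(t,\sigma)}\le e^{15q^\ell n}\le2^{22q^\ell n}$.

By Markov's inequality and a union bound, w.h.p.\ $M_tW_{\min(t,\sigma)}\le2^{-q^\ell n+o(n)}$ for all $t\le m$. This rules out $\sigma\le m$. Each step up to $\sigma$ is bad with conditional probability at most $12q^\ell$. Comparison with a binomial variable gives $J_m\le13q^\ell n$ w.h.p.
\end{proof}

For the second stage we must compare XOR-clauses with $k$-clauses. An XOR-clause can kill a set with no frozen variables, so~\eqref{eq:kill} is not enough. Instead we find many coordinates on which the set takes few values. The dimension bound below is Chang's inequality, proved as in~\cite{IMR}.

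\begin{lemma}\label{lem:life}
Let $k\ge2$ and $i\ge3$ be integers and put $\ell=(k+3)i$. There is $C=C(k,i)\ge1$ such that the following holds for large $n$, every nonempty $T\subseteq\mathbb F_2^n$, and every $\theta\in[n^{-2},1]$. If a random XOR-clause of some width in $[\ell,3n/4]$ kills $T$ with probability at least $\theta$, then $g(\theta)=\ceil{C\theta^{-1/i}}$ independent random $k$-clauses kill $T$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $U$ be the span of $\{x+y:x,y\in T\}$, let $z$ be uniform in $U$, and put $\eta=\frac12\theta^{1/\ell}\ge\frac12n^{-2/15}$. The XOR-clause kills $T$ with probability $\frac12\P(a\perp U)=\frac12\E(-1)^{a\cdot z}$. By Lemma~\ref{lem:char}, for large $n$,
\[
2\theta\le\E(|R(z)|+C_\ell n^{-1/2})^\ell\le(2\eta)^\ell+2\P(|R(z)|\ge\eta).
\]
As $(2\eta)^\ell=\theta$, for one choice of sign the set $U'=\{z\in U:\pm R(z)\ge\eta\}$ has size at least $\theta|U|/4$. Let $Z$ be uniform in $U'$, and let $B$ be the set of coordinates $v$ with $\pm\E(-1)^{Z_v}\ge\eta/2$. These signed means average to at least $\eta$ over all $v$, so $|B|\ge\eta n/2$.

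Let $D$ be the dimension of the projection of $U$ onto $B$. Choose $D$ coordinates in $B$ that are independent as linear forms on $U$, and extend them to a basis of the dual of $U$. Subadditivity of entropy in this basis gives
\[
\log_2|U'|\le\dim U-D+D\Psi(\eta^2/4)\le\dim U-D\eta^2/8.
\]
Hence $D\le8\eta^{-2}\log_2(4/\theta)=O(\eta^{-3})$.

The set $T$ lies in a coset of $U$, so it has at most $2^D$ restrictions to $B$. A random $k$-clause lies in $B$ and is violated by a given restriction with probability $2^{-k}\binom{|B|}k/\binom nk\ge(\eta/8)^k$. Thus $\ceil{(D+1)(8/\eta)^k}$ clauses fail to kill $T$ with probability at most $2^De^{-D-1}<1/2$. This number of clauses is $O(\eta^{-k-3})=O(\theta^{-1/i})$.
\end{proof}

We now exchange violated XOR-clauses for $k$-clauses. The idea of changing a deletion budget one unit at a time, and averaging over the deleted objects, comes from OpenAI's deletion argument for 3-SAT~\cite{OA2}. It builds on Carenini's work~\cite{Ca1,Ca2} and was extended to $k\ge3$ by Panchenko~\cite{Pa}. That argument deletes variables and bounds a mean delay. Here we delete XOR-clauses, and we stop at a geometric time in order to obtain a w.h.p.\ conclusion from a \emph{fixed} fraction of violations.

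\begin{lemma}\label{lem:repair}
Let $k\ge2$ and $i\ge3$ be integers. There is $K=K(k,i)>0$ with the following property. Let $\epsilon\in(0,1]$, $r\ge0$, and $r'=r+5K\epsilon^{1-1/i}$. Let $Q$ be a $(k+3)i$-wide system of at most $n$ clauses. If w.h.p.\ some solution of $F_k(n,r'n)$ violates at most $\epsilon n$ clauses of $Q$, then w.h.p.\ $\F\land Q$ is satisfiable.
\end{lemma}
\begin{proof}
Implicit constants depend only on $k$ and $i$. Add independent random $k$-clauses to $\F$ one at a time, and let $F^{(t)}$ be the formula after $t$ additions. Let $V_t$ be the least number of clauses of $Q$ violated by a solution of $F^{(t)}$, with $V_t=\infty$ if there is no solution. Then $V_t$ is nondecreasing, and we must show that $\P(V_0>0)\to0$.

Fix $L>0$ and put $\lambda=L/n$. Let $\tau$ be independent of everything else, with $\P(\tau\ge t)=e^{-\lambda t}$ for $t=0,1,\dots$. Put $P_j=\P(V_\tau>j)$. For every integer $g\ge0$ we have $\P(\tau+g=t)\le e^{\lambda g}\P(\tau=t)$. So whenever $\lambda g\le1$,
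\begin{equation}\label{eq:shift}
\P(V_\tau\le j<V_{\tau+g})\le(e^{\lambda g}-1)P_j\le2\lambda gP_j.
\end{equation}
All values of $g$ used below are $O(n^{2/3})$, so~\eqref{eq:shift} applies for large $n$.

Fix $1\le j\le n$. For a clause $A$ of $Q$, let $T_A$ be the set of solutions of $F^{(\tau)}$ that violate at most $j-1$ of the other clauses of $Q$. The set $T_A$, the clause $A$, and the sequence of $k$-clauses after time $\tau$ are independent. Let $\xi_A$ be the conditional probability, given $T_A$, that $A$ kills $T_A$. Put $\xi_A=0$ if $T_A$ is empty.

Suppose that $\xi_A\ge\theta\ge n^{-2}$. With conditional probability at least $1/2$, some element of $T_A$ satisfies $A$, and then $V_\tau\le j-1$. Independently, by Lemma~\ref{lem:life}, the next $g(\theta)$ clauses kill $T_A$ with probability at least $1/2$, and then $V_{\tau+g(\theta)}>j-1$. By~\eqref{eq:shift},
\begin{equation}\label{eq:tail}
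\P(\xi_A\ge\theta)\le8\lambda g(\theta)P_{j-1}=O(\lambda\theta^{-1/i}P_{j-1})\qquad(n^{-2}\le\theta\le1).
\end{equation}

Now let $g=\ceil{(n/j)^{1/i}}$. Let $\pi_A$ be the conditional probability, given $T_A$, that some element of $T_A$ satisfies the next $g$ clauses. Suppose that $V_\tau=V_{\tau+g}=j$, and take an assignment $x$ attaining $V_{\tau+g}$. For each of the $j$ clauses $A$ that $x$ violates, $x$ lies in $T_A$ and satisfies the next $g$ clauses. Moreover $A$ kills $T_A$, since otherwise $V_\tau\le j-1$. By independence,
\begin{equation}\label{eq:count}
j\,\P(V_\tau=V_{\tau+g}=j)\le\sum_A\E[\xi_A\pi_A].
\end{equation}
If $\xi_A\ge n^{-2}$, we apply Lemma~\ref{lem:life} to disjoint groups of $g(\xi_A)$ clauses and obtain
\[
\pi_A\le2^{-\lfloor g/g(\xi_A)\rfloor}=O\big((g(\xi_A)/g)^i\big)=O\big(j/(n\xi_A)\big).
\]
So $\xi_A\pi_A=O(\min(\xi_A,j/n))$, and this is also true when $\xi_A<n^{-2}$. Integrating~\eqref{eq:tail} over $n^{-2}\le\theta\le j/n$ gives
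\[
\E[\xi_A\pi_A]=O\big(n^{-2}+\lambda(j/n)^{1-1/i}P_{j-1}\big).
\]
Insert this in~\eqref{eq:count}, which has at most $n$ terms, and bound $\P(V_\tau=j<V_{\tau+g})$ by~\eqref{eq:shift}. Since $P_j\le P_{j-1}$, there is $K=K(k,i)>0$ with
\begin{equation}\label{eq:rec}
P_{j-1}-P_j=\P(V_\tau=j)\le u_jP_{j-1}+\frac K{jn},\qquad u_j=K\lambda(n/j)^{1/i}.
\end{equation}

For large $n$ every $u_j$ is at most $1/2$, so~\eqref{eq:rec} gives $P_{j-1}\le e^{2u_j}(P_j+K/(jn))$. Put $d=\lfloor\epsilon n\rfloor$ and $\kappa=K\epsilon^{1-1/i}$. Then $\sum_{j\le d}u_j\le\frac32L\kappa$, and iteration yields
\[
P_0\le e^{3L\kappa}(P_d+o(1)).
\]
Let $t^*=\ceil{r'n}-\ceil{rn}$, which is at least $4\kappa n$ for large $n$. By hypothesis,
\[
P_d\le\P(V_{t^*}>d)+\P(\tau>t^*)\le o(1)+e^{-4L\kappa}.
\]
Therefore $\limsup_n\P(V_0>0)\le\limsup_nP_0\le e^{-L\kappa}$. Since $L$ is arbitrary, the lemma follows.
\end{proof}

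Combining the two stages gives the lower bound.

\begin{lemma}\label{lem:lower}
Let $k\ge2$, $0\le r<r_k$, and $\varphi=\phi_k(r)$. There is $c>0$ such that, for all sufficiently large $\ell$ and every $\ell$-wide system $Q$ of at most $\ceil{(\varphi-e^{-c\ell})n}$ clauses, w.h.p.\ $\F\land Q$ is satisfiable. Under either hypothesis of Theorem~\ref{thm:constant}(c), $e^{-c\ell}$ may be replaced by $2e^{-\ell\varphi}$.
\end{lemma}
\begin{proof}
Take $q,\delta\in(0,1)$ such that the solution set $S$ of $\F$ is $(q,\delta)$-spread w.h.p. These exist by Lemma~\ref{lem:spread}(a), since $\varphi>0$. Choose $\bar q\in(q,1)$ and $i\ge3$ with $q^{1-1/i}<\bar q$. Put
\[
\epsilon=13q^\ell,\qquad r'=r+5K\epsilon^{1-1/i},\qquad s=\varphi-\tfrac74e^{-\ell\varphi}-\bar q^{\,\ell}.
\]
As $\ell\to\infty$, Lemma~\ref{lem:phi} gives $\phi_k(r')=\varphi-o(\bar q^{\,\ell})$. Also $e^{-s\ell}=(1+o(1))e^{-\ell\varphi}$. So for large $\ell$ we have $s\ge\varphi/2$ and
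\[
\phi_k(r')>s+\tfrac32e^{-s\ell}+23q^\ell.
\]
Extend $\F$ to $F_k(n,r'n)$, with solution set $S'\subseteq S$. For large $\ell$, w.h.p.\ $|S'|\ge2^{-\delta n/4}|S|$, so $S'$ is $(q,\delta/2)$-spread. Lemma~\ref{lem:near} applied to $S'$, followed by Lemma~\ref{lem:repair}, shows that $\F\land Q$ is satisfiable w.h.p.\ when $Q$ has $\ceil{sn}$ clauses. The same then holds with fewer clauses. This proves the first claim for any positive $c<\min(\varphi,\ln(1/\bar q))$.

For the second claim it suffices that we can take $q<e^{-\varphi}$, since we may then take $\bar q<e^{-\varphi}$ as well. For large $k$, Lemma~\ref{lem:spread}(b) allows $q=1/3<e^{-1}\le e^{-\varphi}$. Suppose instead that $\varphi\ge0.51$. The function $x\mapsto\Psi(e^{-x})$ is concave, vanishes at 0, and is less than $0.508$ at $x=0.51$. Hence $\Psi(e^{-\varphi})<\varphi$, and Lemma~\ref{lem:spread}(a) allows some $q<e^{-\varphi}$.
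\end{proof}

The variable-width model may contain a few very short XOR-clauses. We exchange them for $k$-clauses by the replacement argument used in~\cite{Ca2,OA1}; compare \cite[Lemma 3.1]{Ga}.

\begin{lemma}\label{lem:variable}
Let $k\ge2$, $0\le r<r_k$, and $0\le s<\phi_k(r)$. If $p\le1/2$ and $np-\ln n\to\infty$, then w.h.p.\ $\psi_k^p(n,rn,sn)$ is satisfiable.
\end{lemma}
\begin{proof}
Choose $r'\in(r,r_k)$ with $\phi_k(r')>s$. Fix $\ell$ so that Lemma~\ref{lem:lower} at density $r'$ covers $\ceil{sn}$ XOR-clauses. The expected number of XOR-clauses of width 0 is at most $ne^{-np}=o(1)$, and the expected number of width below $\ell$ is $O((\ln n)^{\ell-1})$. So w.h.p.\ all widths lie in $[1,3n/4]$ and at most $(\ln n)^\ell$ are below $\ell$. Condition on such widths.

For each XOR-clause of width $w<\ell$, draw $w$ independent uniform unit clauses $x_v=b_v$ and add them modulo 2. W.h.p.\ no variable is drawn twice, so this generates the short XOR-clauses up to total variation distance $o(1)$. The unit clauses imply their sums. It is therefore enough to prove satisfiability with the short XOR-clauses replaced by these unit clauses, of which there are at most $\ell(\ln n)^\ell$.

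Put $g=\ceil{\sqrt n}$. A unit clause kills a set with $yn$ frozen variables with probability $y/2$. If $y\ge4g^{-1/k}$, then by~\eqref{eq:kill} a $k$-clause kills the set with probability at least $(y/4)^k\ge1/g$. In that case $g$ independent $k$-clauses kill it with probability at least $1-1/e>y/2$. So, whatever the other constraints are, replacing one unit clause by $g$ random $k$-clauses raises the probability of satisfiability by at most $2g^{-1/k}$.

Replace all the unit clauses in turn. The total error is $o(1)$, and only $o(n)$ $k$-clauses are added. The resulting formula is satisfiable w.h.p.\ by Lemma~\ref{lem:lower} at density $r'$.
\end{proof}

\subsection{A Proof of the Upper Bound}

As in~\cite{DMV16}, the upper bound comes from the conditional first moment. For constant width it improves, because a satisfiable formula must then have exponentially many solutions.

\begin{lemma}\label{lem:upper}
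Let $k\ge2$, $0\le r<r_k$, $s\ge0$, and $\varphi=\phi_k(r)$. If $s>\varphi$, then both models are unsatisfiable w.h.p., for any $\ell(n)$ and $p(n)$. If $\ell\ge1$ is fixed and $s>\varphi-e^{-kr-\ell\varphi}$, then $\psi_{k,\ell}(n,rn,sn)$ is unsatisfiable w.h.p.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:phi},~\eqref{eq:first}, and Markov's inequality, w.h.p.\ there are at most $2^{(\varphi-s+o(1))n}$ solutions. This proves the first claim.

For the second we may assume $s\le\varphi$. A variable occurs in no clause of either kind with probability $e^{-kr-\ell s}+o(1)$. By the bounded differences inequality, w.h.p.\ there are $(e^{-kr-\ell s}+o(1))n$ such variables, and each doubles the number of solutions. Since $\varphi-s<e^{-kr-\ell\varphi}\le e^{-kr-\ell s}$, w.h.p.\ there are no solutions.
\end{proof}

\begin{lemma}\label{lem:necessary}
Let $k\ge2$ and $0\le r<r_k$. If $\ell(n)\not\to\infty$, then $\psi_{k,\ell}$ does not have its phase-transition at $\phi_k(r)$. If $np-\ln n\not\to\infty$, then neither does $\psi_k^p$.
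\end{lemma}
\begin{proof}
In the first case, $\ell(n)$ is constant along a subsequence. Along it, Lemma~\ref{lem:upper} gives unsatisfiability w.h.p.\ at some $s<\phi_k(r)$. In the second case, $(1-p)^n=\Omega(1/n)$ along a subsequence. For every $s>0$, the equation $0=1$ then appears with probability bounded away from zero.
\end{proof}

\section{The Shape of the Phase-Transition}\label{sec:shape}

The experiments of~\cite{DMV16} show a nearly straight boundary that bends abruptly at high $k$-clause density. Our results show that the limiting boundary does have a corner. It follows the continuous curve $s=\phi_k(r)$ up to $r=r_k$, where its height is still at least $e^{-kr_k}$, and then drops vertically.

The straight part led to the Linear Phase-Transition Conjecture \cite[Conjecture 2]{DMV16}. It asserts that, for some $L_k<0$ and all sufficiently small $r$, the model $\psi_k^{1/2}$ has its phase-transition at $1+L_kr$. Small components are enough to refute it. The estimates are elementary and in the spirit of the low-density expansion of Monasson and Zecchina~\cite{MZ}; we record them for their bearing on the conjecture.

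\begin{theorem}
For every $k\ge2$ and $0<r<r_k$,
\[
e^{-kr}+re^{-k^2r}\log_2(2^k-1)\ \le\ \phi_k(r)\ <\ 1+r\log_2(1-2^{-k}).
\]
Consequently, the Linear Phase-Transition Conjecture is false for every $k\ge2$.
\end{theorem}
\begin{proof}
All component counts below are concentrated by the bounded differences inequality. W.h.p.\ $\F$ is satisfiable, has $(e^{-kr}+o(1))n$ unused variables, and has $(re^{-k^2r}+o(1))n$ clauses that meet no other clause. This gives the lower bound.

Now consider components formed by two clauses that share exactly one variable. W.h.p.\ there are $(\nu+o(1))n$ of them, where $\nu=\frac12k^2r^2e^{-(2k-1)kr}>0$, and the shared variable has equal signs in asymptotically half. The fraction of assignments that satisfy such a component is $(1-2^{-k})^2(1\pm\zeta)$, where $\zeta=(2^k-1)^{-2}$ and the plus sign corresponds to equal signs. Condition on the variable sets of all clauses and on the signs in these components. W.h.p.\ the conditional expectation of $\#\F$ is
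\[
2^{n+o(n)}(1-2^{-k})^{rn}(1-\zeta^2)^{\nu n/2}.
\]
Markov's inequality gives the strict upper bound.

By Theorem~\ref{thm:main}, the conjecture would imply $\phi_k(r)=1+L_kr$ for small $r$. Both bounds equal $1+r\log_2(1-2^{-k})+O(r^2)$, so $L_k=\log_2(1-2^{-k})$. This contradicts the strict inequality.
\end{proof}

\section{Conclusion}

At every $k$-clause density below $r_k$, XOR-clauses of any growing width up to $n/2$ give the same phase-transition as the long XOR-clauses of~\cite{DMV16}. A large constant width moves the transition region by an exponentially small amount. The main step is that a small fraction of violated XOR-clauses can be exchanged for a small density of random $k$-clauses.

Two questions remain open. We have shown that the shift has order $e^{-\ell\phi_k(r)}$ only under the hypotheses of Theorem~\ref{thm:constant}(c). The same order would follow at any density where the solution set is $(q,\delta)$-spread w.h.p.\ for some $q<e^{-\phi_k(r)}$. It would also be interesting to find the leading constant, for which Theorem~\ref{thm:constant} gives the bounds $e^{-kr}$ and $2$.

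\end{document}
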